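\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ua}{\underline{a}}
\newcommand{\uc}{\underline{c}}
\newcommand{\um}{\underline{m}}
\newcommand{\Hn}{\mathcal{H}^{n-1}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\cof}{cof}

\title{Optimal Shape-independent Gains for Relative Stability and
Input-to-state Stability in the Sup-norm of Parabolic Robin Problems
with Constant Diffusivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
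\maketitle

\begin{abstract}
We study semilinear parabolic PDEs with a nondecreasing nonlinearity, a
nonnegative absorption coefficient and a Robin boundary condition with a
positive coefficient. For constant diffusivity and $n\ge2$, we determine the
smallest sup-norm gain from in-domain and boundary disturbances that is valid
on all bounded Lipschitz domains of $\R^n$ of a given volume. This gives the
optimal shape-independent form of the relative stability and input-to-state
stability estimates of Zheng, Zhu and Dashkovskiy. The result rests on an
isoperimetric inequality: for all $c\ge0$ and $\beta>0$, the ball is the unique
domain of given volume that maximizes the maximum of the solution of
$-\Delta z+cz=1$, $\partial_\nu z+\beta z=0$. The inequality was recently proved
for $c=0$, and we prove it for every $c>0$. For bounded measurable diffusivity
with a positive lower bound, we obtain an explicit gain within the factor $6/5$
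of the optimal one, and we show by an example that the gain of the ball can then
be exceeded. A small-gain condition for systems in cascade is derived as an
application. The main proof sweeps the domain with a family of radial barriers
and estimates the Jacobian of the contact map.
\end{abstract}

\section{Introduction}

Input-to-state stability (ISS), which goes back to Sontag \cite{Sontag}, bounds
the state of a system by a decaying transient plus a gain applied to the size of
the disturbances. For PDEs the theory is surveyed in \cite{MP}. Small-gain
arguments depend on the numerical value of the gain, so it is natural to ask for
the best one.

Estimates in the spatial sup-norm for $1$-D parabolic PDEs were obtained in
\cite{KK17,KK21}, and the reduction of monotone systems to constant inputs is
due to \cite{MKK}. In arbitrary dimension, Zheng, Zhu and Dashkovskiy \cite{ZZD}
considered
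\[
u_t-\dv(a\nabla u)+cu+h(x,t,u)=f\ \text{ in }\Omega,\qquad
a\partial_\nu u+mu=d\ \text{ on }\partial\Omega,
\]
where $\Omega$ is of class $C^2$, $h$ is nondecreasing in $u$, and $a,c,m$ have
positive lower bounds $\ua,\uc,\um$. Their main result
\cite[Theorem 2.1(i)]{ZZD} concerns two solutions with the same initial value
whose inputs $f$ and $d$ differ by at most $F$ and $D$, respectively. It states
that
\begin{equation}\label{eq:old}
\sup|u_1-u_2|\le
\frac{2C_S^2}{\min\{\ua,\uc\}}|\Omega|^{\frac{q-2}{q}}2^{\frac{3q-4}{2q-4}}F
+\frac{D}{\um},
\end{equation}
where $q>2$ and $C_S$ is the constant of the embedding
$H^1(\Omega)\subset L^q(\Omega)$. The coefficient of $F$ depends on the shape of
$\Omega$ and blows up as $\uc\to0$. Constant barriers give the bound
$F/\uc+D/\um$, which is also the truncation level, for linear damping and
boundary terms, in the recent Lyapunov approach of \cite{ZZ26}. This bound makes
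no use of diffusion, and it too blows up as $\uc\to0$.

For constant $a$, finding the best gain for a given volume amounts, after
scaling, to maximizing $\max z$ over $\Omega$, where
\begin{equation}\label{eq:model}
-\Delta z+cz=1\ \text{ in }\Omega,\qquad
\partial_\nu z+\beta z=0\ \text{ on }\partial\Omega.
\end{equation}
For the Dirichlet condition, Talenti's symmetrization \cite{Talenti} shows that
the ball is extremal. The Robin case is harder, because level sets meet the
boundary. Non-sharp bounds were given in \cite{Daners,BB}. For $c=0$, Alvino,
Nitsch and Trombetti \cite{ANT} proved that the rearrangement of $z$ lies below
the solution on the ball when $n=2$, and they left $n\ge3$ as an open problem.
That problem was solved in December 2026 in the preprints \cite{TalA,TalB}.
These are the results closest to ours, and they settle the case $c=0$. We know
of no sharp bound for $\max z$ when $c>0$, which is the case treated in
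\cite{ZZD}.

The purpose of this paper is to solve the extremal problem for all $c>0$ and
$\beta>0$, and thereby to replace \eqref{eq:old} by the optimal estimate.

The main tool is a sweeping argument. We write $z$ as a function of a new
unknown $W$, which equals $|x|^2/2$ on the ball, and we touch $W$ from below by
translates of radial barriers $\Psi_r$. The barriers are chosen so that contact
never occurs on $\partial\Omega$ and so that different barriers have different
contact points. The centers of the touching translates of $\Psi_r$ form a set of
large area, and a Jacobian estimate turns these areas into a lower bound for
$|\Omega|$. Several ingredients are borrowed. The Jacobian estimate is that of
the Alexandrov--Bakelman--Pucci method, as in Cabr\'e's proof of the
isoperimetric inequality \cite{Cabre}. We also use sup-convolution
\cite{Jensen}, the level-set comparison of Talenti and Chiti
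\cite{Talenti,Chiti}, and the Brunn--Minkowski inequality, which is among the
tools of \cite{TalA} as well. The new ingredient is the family of barriers
constructed in Lemma~\ref{lem:curves}.

The contributions of the paper are the following:
\begin{enumerate}[(i)]
\item the ball uniquely maximizes $\max z$ in \eqref{eq:model} among bounded
Lipschitz domains of given volume, for all $c>0$ and $\beta>0$;
\item for constant diffusivity and $n\ge2$, we find the exact worst-case joint
gain in $(F,D)$ over domains of given volume, together with an exponential ISS
estimate having this gain;
\item for variable diffusivity, we give an explicit gain within the factor $6/5$
of the optimal one, and an example showing that this factor cannot be replaced
by $1$;
\item we derive a small-gain condition for cascades, which is sharp for constant
diffusivities and couplings bounded in the sup-norm.
\end{enumerate}

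Section~\ref{sec:main} contains the setting and the main results.
Section~\ref{sec:ex} gives two examples, Section~\ref{sec:cascade} treats
cascades, and Section~\ref{sec:end} lists what remains open. The main results
are proved in the Appendix.

\medskip\noindent\textbf{Notations.}
$\Omega\subset\R^n$, $n\ge1$, is a bounded connected open set with Lipschitz
boundary and outer normal $\nu$. We write $Q_T:=\Omega\times(0,T)$ and
$\partial_lQ_T:=\partial\Omega\times(0,T)$. The ball of radius $r$ about the
origin is $B_r$, its surface area is $|\partial B_r|$, and $R_\Omega$ is defined
by $|B_{R_\Omega}|=|\Omega|$. Boundary integrals are taken with respect to the
Hausdorff measure $\Hn$. The norm of $L^\infty(E)$ is $\|\cdot\|_{\infty,E}$.
Finally, $t_+:=\max\{t,0\}$ and $(t)_j:=t(t+1)\cdots(t+j-1)$.

\section{Problem setting and main results}\label{sec:main}

\subsection{Problem formulation and well-posedness}

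We consider the system
\begin{equation}\label{eq:PDE}
\begin{aligned}
u_t-\dv(a\nabla u)+cu+h(x,t,u)&=f&&\text{in }\Omega\times(0,\infty),\\
a\partial_\nu u+mu&=d&&\text{on }\partial\Omega\times(0,\infty),\\
u(\cdot,0)&=u^0&&\text{in }\Omega,
\end{aligned}
\end{equation}
under the following standing assumptions. The coefficients
$a,c\in L^\infty(\Omega)$ and $m\in L^\infty(\partial\Omega)$ satisfy
\[
a\ge\ua>0,\qquad c\ge\uc\ge0,\qquad m\ge\um>0
\]
for some constants $\ua,\uc,\um$. The function $h$ is measurable, bounded on
bounded sets, and continuous and nondecreasing in its last argument. The data
satisfy $u^0\in L^\infty(\Omega)$, $f\in L^\infty(Q_T)$ and
$d\in L^\infty(\partial_lQ_T)$ for every $T>0$. This includes the Robin setting
of \cite[Theorem 2.1]{ZZD}.

\begin{definition}
A weak solution of \eqref{eq:PDE} is a function $u$ with $u(\cdot,0)=u^0$ such
that, for every $T>0$,
$u\in L^2(0,T;H^1(\Omega))\cap H^1(0,T;H^1(\Omega)')$,
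$h(\cdot,\cdot,u)\in L^2(Q_T)$, and
\[
\langle u_t,\varphi\rangle
+\int_\Omega\big(a\nabla u\cdot\nabla\varphi+(cu+h(x,t,u)-f)\varphi\big)
+\int_{\partial\Omega}(mu-d)\varphi=0
\]
for a.e.\ $t$ and all $\varphi\in H^1(\Omega)$.
\end{definition}

Throughout, $z\in H^1(\Omega)$ denotes the weak solution of
\begin{equation}\label{eq:z}
-\dv(a\nabla z)+\uc z=1\ \text{ in }\Omega,\qquad
a\partial_\nu z+\um z=0\ \text{ on }\partial\Omega.
\end{equation}
It is nonnegative by the weak maximum principle, and it is continuous on
$\overline\Omega$ by \cite{Nittka}. We shall use the following standard
comparison principle.

\begin{lemma}\label{lem:comp}
Let $u_i$ be weak solutions with data $(u_i^0,f_i,d_i)$, $i=1,2$. Let
$\alpha_0,\alpha_1\in C^1([0,T])$ be nonnegative and put
$Z:=\alpha_0(t)+\alpha_1(t)z(x)$. Assume that, almost everywhere,
\[
Z(\cdot,0)\ge|u_1^0-u_2^0|,\qquad \um\alpha_0\ge|d_1-d_2|,\qquad
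\alpha_0'+\uc\alpha_0+\alpha_1'z+\alpha_1\ge|f_1-f_2|.
\]
Then $|u_1-u_2|(\cdot,t)\le Z(\cdot,t)$ a.e.\ in $\Omega$ for all $t\in[0,T]$.
\end{lemma}

\begin{proof}
By \eqref{eq:z}, we have $Z_t-\dv(a\nabla Z)+\uc Z\ge|f_1-f_2|$ and
$a\partial_\nu Z+\um Z\ge|d_1-d_2|$ in the weak sense. Put $w:=u_1-u_2$. Where
$w>Z$ we have $w>0$, hence $cw+h(x,t,u_1)-h(x,t,u_2)\ge\uc w$ and $mw\ge\um w$.
Testing with $(w-Z)_+$ gives $\frac{\mathrm d}{\mathrm dt}\int_\Omega(w-Z)_+^2\le0$,
so $w\le Z$. Now exchange $u_1$ and $u_2$.
\end{proof}

\begin{proposition}
System \eqref{eq:PDE} has exactly one weak solution, and it is bounded on every
$Q_T$.
\end{proposition}

\begin{proof}
Uniqueness is Lemma~\ref{lem:comp} with $Z=0$. Fix $T$ and truncate the last
argument of $h$ at $\pm N$. The truncated system has a solution by the theory of
monotone operators \cite[Ch.~2]{Lions}. The zero function solves it with data
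$(0,h(\cdot,\cdot,0),0)$. Hence Lemma~\ref{lem:comp}, with constant
$\alpha_0,\alpha_1$, bounds the solution independently of $N$, and the
truncation is inactive for large $N$.
\end{proof}

\subsection{Relative stability and the gain of a ball}

For two solutions $u_1,u_2$ and a time $T>0$ we write
\[
F:=\|f_1-f_2\|_{\infty,Q_T},\qquad D:=\|d_1-d_2\|_{\infty,\partial_lQ_T}.
\]

\begin{definition}[\cite{ZZD}]
System \eqref{eq:PDE} is relatively Lipschitz-equi-stable (RLES) in the sup-norm
if there are constants $L_f,L_d$ such that
$\|u_1-u_2\|_{\infty,Q_T}\le L_fF+L_dD$ for all $T$ and all pairs of solutions
with the same initial value. It is exponentially input-to-state stable (EISS) in
the spatial sup-norm if there are $C,\sigma>0$ and functions
$\gamma_f,\gamma_d$ of class $\mathcal K$ such that, for all solutions and all
$T$,
\[
\|u(\cdot,T)\|_{\infty,\Omega}\le Ce^{-\sigma T}\|u^0\|_{\infty,\Omega}
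+\gamma_f(\|f\|_{\infty,Q_T})+\gamma_d(\|d\|_{\infty,\partial_lQ_T}).
\]
\end{definition}

For constants $R,a,m>0$ and $c\ge0$, define
\begin{equation}\label{eq:Gamma}
\begin{gathered}
P(w):=\sum_{j\ge1}\frac{c^{j-1}}{j!\,(n/2)_j}\Big(\frac{w}{2a}\Big)^j,\qquad
S:=P\Big(\frac{R^2}2\Big)+\frac{aR}{m}P'\Big(\frac{R^2}2\Big),\\
\Gamma(R,a,c,m):=\frac{S}{1+cS}.
\end{gathered}
\end{equation}
Since $a(2wP''+nP')=1+cP$, the function
\begin{equation}\label{eq:v}
v(r):=\Gamma-(1-c\Gamma)P(r^2/2),\qquad r=|x|,
\end{equation}
solves $-a\Delta v+cv=1$ in $B_R$ and $a\partial_\nu v+mv=0$ on $\partial B_R$.
Its maximum is $v(0)=\Gamma$. The function $\Phi(r):=1+cP(r^2/2)$ is the regular
radial solution of $a\Delta\Phi=c\Phi$ with $\Phi(0)=1$, and
\[
\Gamma=\frac1c\Big(1-\frac{m}{m\Phi(R)+a\Phi'(R)}\Big)\ \text{ if }c>0,\qquad
\Gamma=\frac{R^2}{2na}+\frac{R}{nm}\ \text{ if }c=0 .
\]
As $R$ runs through $(0,\infty)$, $\Gamma$ increases strictly and continuously
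from $0$ to $1/c$ (to $\infty$ if $c=0$). It is homogeneous of degree $-1$ in
$(a,c,m)$, and it is nonincreasing in $c$ by the maximum principle. We set
\[
\Gamma_1:=\Gamma(R_\Omega,\ua,\uc,\um),\qquad
\Gamma_2:=\Gamma\big(R_\Omega,\tfrac56\ua,\uc,\tfrac56\um\big).
\]
Then $\uc\Gamma_i<1$ for $i=1,2$, and
$\Gamma_2=\frac65\Gamma(R_\Omega,\ua,\frac65\uc,\um)\le\frac65\Gamma_1$.

\subsection{Main stability results}

All results of this subsection are proved in the Appendix. The first one is on
relative stability.

\begin{theorem}\label{thm:RS}
The following statements hold.
\begin{enumerate}[(i)]
\item Assume that $a\equiv\ua$. Then \eqref{eq:PDE} is RLES in the sup-norm. Any
two solutions with the same initial value satisfy
\begin{equation}\label{eq:RS}
\|u_1-u_2\|_{\infty,Q_T}\le\frac{D}{\um}+L\Big(F-\frac{\uc}{\um}D\Big)_+,
\qquad\forall T>0,
\end{equation}
with $L=\Gamma_1$. If $\Omega$ is not a ball, then \eqref{eq:RS} holds with some
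$L<\Gamma_1$.
\item Let $n\ge2$, and fix $|\Omega|,\ua,\uc,\um$ and $F,D\ge0$. Then the
right-hand side of \eqref{eq:RS} with $L=\Gamma_1$ is the supremum of the
left-hand side over all domains, systems, data and times allowed in (i). Smooth
domains, constant coefficients and $h=0$ suffice to approach it.
\item For general $a\ge\ua$, estimate \eqref{eq:RS} holds with
$L=\Gamma_2\le\frac65\Gamma_1$.
\end{enumerate}
\end{theorem}

The second result allows different initial values and gives ISS with the same
gain.

\begin{theorem}\label{thm:ISS}
Let $L=\Gamma_1$ if $a\equiv\ua$, and $L=\Gamma_2$ otherwise. For every
$\sigma\in[\uc,1/L)$ and every $T>0$, any two solutions of \eqref{eq:PDE} satisfy
\[
\|(u_1-u_2)(\cdot,T)\|_{\infty,\Omega}\le
\frac{1-\uc L}{1-\sigma L}\,e^{-\sigma T}\|u_1^0-u_2^0\|_{\infty,\Omega}
+\frac{D}{\um}+L\Big(F-\frac{\uc}{\um}D\Big)_+ .
\]
In particular, if $h(\cdot,\cdot,0)=0$, then \eqref{eq:PDE} is EISS in the
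spatial sup-norm with $\gamma_f(t)=Lt$ and $\gamma_d(t)=t/\um$.
\end{theorem}

Both theorems follow from an isoperimetric inequality, which is the core of the
paper.

\begin{theorem}\label{thm:iso}
Let $z$ be the solution of \eqref{eq:z}.
\begin{enumerate}[(i)]
\item If $a\equiv\ua$, then $\max z\le\Gamma_1$, with equality if and only if
$\Omega$ is a ball.
\item For general $a\ge\ua$, we have $\max z\le\Gamma_2$.
\end{enumerate}
\end{theorem}

\begin{remark}
For $\uc=0$, the inequality in Theorem~\ref{thm:iso}(i) is a consequence of
\cite{ANT,TalA,TalB}, and we do not claim it as new. Our proof covers this case
at no extra cost.
\end{remark}

\begin{remark}
Testing the Sobolev inequality with a constant gives
$C_S^2|\Omega|^{(q-2)/q}\ge1$. Hence the coefficient of $F$ in \eqref{eq:old}
exceeds $2^{5/2}/\uc$, whereas $\Gamma_1$ and $\Gamma_2$ are less than $1/\uc$
and stay bounded as $\uc\to0$. Thus \eqref{eq:RS} improves \eqref{eq:old} for
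every system to which the latter applies. Theorem~\ref{thm:ISS} with
$\sigma=\uc$ improves \cite[Theorem 2.2(i)]{ZZD} in the same way. We do not
discuss Dirichlet conditions, for which classical symmetrization already gives
the optimal in-domain gain.
\end{remark}

\section{Illustrative examples}\label{sec:ex}

\subsection{A super-linear equation}

Consider the equation of \cite[Section 3.1]{ZZD} with $n=3$ and $a=c=m=1$,
\[
u_t-\Delta u+u+u\ln(1+u^2)=f\ \text{ in }\Omega,\qquad
\partial_\nu u+u=d\ \text{ on }\partial\Omega,
\]
on any Lipschitz domain with $|\Omega|=|B_1|$. Here $\Phi(r)=r^{-1}\sinh r$, so
$\Gamma_1=1-1/\cosh1<0.352$. Theorem~\ref{thm:ISS} gives
\[
\|u(\cdot,T)\|_{\infty,\Omega}\le e^{-T}\|u^0\|_{\infty,\Omega}
+0.352\,\|f\|_{\infty,Q_T}+\|d\|_{\infty,\partial_lQ_T}.
\]
For comparison, the in-domain gain is $1$ with constant barriers and $1/2$ with
the torsion inequality of \cite{TalA,TalB}. The gain in
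\cite[Proposition 3.1]{ZZD} exceeds $4\cdot10^4$.

\subsection{A diffusivity for which the gain of the ball is exceeded}

One might expect that increasing $a$ above $\ua$ cannot raise the gain above
$\Gamma_1$. This is false. In particular, Theorem~\ref{thm:iso}(i) cannot be
proved by an argument that uses only the lower bound $a\ge\ua$.

\begin{proposition}\label{prop:counter}
Assume that $n\ge2$ and $\uc>0$, or that $n\ge3$ and $\uc=0$. Let $\Omega$ be a
ball and let $\ua>0$. For every sufficiently small $\um>0$, there is
$a\in C^\infty(\overline\Omega)$ with $\min a=\ua$ such that $\max z>\Gamma_1$.
For this $a$ and for $c\equiv\uc$, $m\equiv\um$, $h=0$, estimate \eqref{eq:RS}
fails with $L=\Gamma_1$.
\end{proposition}

\begin{proof}
By scaling we take $\ua=R_\Omega=1$ and write $c:=\uc$, $\beta:=\um$. Let $v$ and
$\Phi$ be as in Section~\ref{sec:main}, defined for all $r\ge0$. The quotient
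$v''(1)/v'(1)$ does not depend on $\beta$, and it equals $1$ if $c=0$. Hence, for
small $\beta$,
\[
K:=c+\Big(n-1-\frac{v''(1)}{v'(1)}\Big)\beta-2\beta^2>0 .
\]
Fix such a $\beta$. For small $\eta>0$, let $\Omega:=\eta e_1+B_1$ and
$\Sigma:=\partial B_{1-2\eta}\subset\Omega$. We make $\Sigma$ highly conducting.

\emph{Step 1: the limit problem.} Choose smooth $a_j\ge1$ with $a_j=j^2$ within
distance $1/j$ of $\Sigma$ and $a_j=1$ at distance more than $2/j$. Let $z_j$ be
the corresponding solutions of \eqref{eq:z}. Their energies are bounded, so a
subsequence converges weakly in $H^1(\Omega)$ to some $z_\infty$.

On the shell $1-2\eta<|x|<1-2\eta+1/j$ we have $\int|\nabla z_j|^2=O(j^{-2})$.
Average $z_j$ radially across this shell. The average has tangential gradient
$O(j^{-1/2})$ in $L^2(\Sigma)$, and it differs from $z_j|_\Sigma$ by $o(1)$ in
$L^2(\Sigma)$. By the Poincar\'e inequality on $\Sigma$, the limit $z_\infty$
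belongs to the space $X$ of $H^1(\Omega)$ functions with constant trace on
$\Sigma$. Functions that are constant near $\Sigma$ are dense in $X$, so
\[
\mathfrak b(z_\infty,\varphi):=\int_\Omega(\nabla z_\infty\cdot\nabla\varphi+cz_\infty\varphi)
+\beta\int_{\partial\Omega}z_\infty\varphi=\int_\Omega\varphi,
\qquad\forall\varphi\in X .
\]
Inside $\Sigma$ the function $z_\infty$ is radial, so $z_\infty=v+\delta\Phi$
there for some $\delta\in\R$. By interior estimates,
$z_j(0)\to\Gamma_1+\delta$ along the subsequence. It remains to show that
$\delta>0$.

\emph{Step 2: an identity for $\delta$.} Write
$\mathscr B:=\partial_\nu+\beta$ and $\chi:=z_\infty-v-\delta\Phi$. Then $\chi$
vanishes inside $\Sigma$, and
\[
\mathfrak b(\chi,\varphi)=-\int_{\partial\Omega}\varphi\,\mathscr B[v+\delta\Phi],
\qquad\forall\varphi\in X .
\]
We have $\mathscr B[v]=O(\eta)$. The layer between $\Sigma$ and $\partial\Omega$
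has radial thickness at most $3\eta$, so
$\|\chi\|^2_{L^2(\partial\Omega)}\le C\eta\|\nabla\chi\|_{L^2(\Omega)}^2$. The
choice $\varphi=\chi$ therefore gives
$\|\chi\|_{L^2(\partial\Omega)}\le C\eta(\eta+|\delta|)$.

Let $G$ be the radial solution of $\Delta G=cG$ in $\R^n\setminus\{0\}$ with
$G(1)=1$ and $G'(1)=-\beta$. Then $\mathscr B[G]=O(\eta)$. The choice
$\varphi=G(\max\{|x|,1-2\eta\})$ gives
\begin{equation}\label{eq:delta}
\int_{\partial\Omega}G\,\mathscr B[v+\delta\Phi]
=-\int_{\partial\Omega}\chi\,\mathscr B[G]=O\big(\eta^2(\eta+|\delta|)\big).
\end{equation}

\emph{Step 3: expansion in $\eta$.} On $\partial\Omega$ we have $x=\eta e_1+\nu$.
Up to $O(\eta^3)$,
\[
|x|=1+\eta\nu_1+\tfrac12\eta^2(1-\nu_1^2),\qquad
\frac{x\cdot\nu}{|x|}=1-\tfrac12\eta^2(1-\nu_1^2).
\]
Put $b:=v'+\beta v$, so that $b(1)=0$, and evaluate all derivatives at $r=1$. Then
\[
G\,\mathscr B[v]=\eta b'\nu_1
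+\tfrac12\eta^2\big[(b'-v')(1-\nu_1^2)+(b''-2\beta b')\nu_1^2\big]+O(\eta^3).
\]
The means of $\nu_1$ and $\nu_1^2$ over $\partial\Omega$ are $0$ and $1/n$.
Differentiating the radial equation gives $v'''+(n-1)(v''-v')=cv'$ at $r=1$.
Hence the mean of $G\,\mathscr B[v]$ is $\eta^2v'(1)K/(2n)+O(\eta^3)$, and
\eqref{eq:delta} becomes
\[
\delta\big(\Phi'(1)+\beta\Phi(1)+O(\eta)\big)=\frac{|v'(1)|K}{2n}\eta^2+O(\eta^3).
\]
So $\delta>0$ for small $\eta$, and $a:=a_j$ has the required property for a
large $j$. Finally, the solution of \eqref{eq:PDE} with data $(0,1,0)$ tends to
$z$ in $L^2(\Omega)$ as $t\to\infty$, while the solution with zero data
vanishes. This gives the last assertion.
\end{proof}

\section{Application to parabolic systems in cascade}\label{sec:cascade}

Let $u_1,\dots,u_N$ solve systems of the form \eqref{eq:PDE} on domains
$\Omega_1,\dots,\Omega_N$, with $h_j(\cdot,\cdot,0)=0$. Let $L_j$ be the constant
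$L$ of Theorem~\ref{thm:ISS} for the $j$-th system. We read indices modulo $N$,
and we assume that the systems are coupled through in-domain inputs satisfying
\begin{equation}\label{eq:couple}
\|f_j(\cdot,t)\|_{\infty,\Omega_j}\le b_j\|u_{j-1}(\cdot,t)\|_{\infty,\Omega_{j-1}}
\qquad\text{for a.e.\ }t,
\end{equation}
with constants $b_j\ge0$. This covers local couplings as well as feedback from
point measurements.

\begin{proposition}
The following statements hold.
\begin{enumerate}[(i)]
\item If $\prod_jb_jL_j<1$, then there are $C,\sigma>0$, depending only on the
numbers $b_j$ and $L_j$, such that, for all $T>0$,
\[
\max_j\|u_j(\cdot,T)\|_{\infty,\Omega_j}\le
C\Big(e^{-\sigma T}\max_j\|u_j^0\|_{\infty,\Omega_j}
+\max_j\frac{\|d_j\|_{\infty,\partial\Omega_j\times(0,T)}}{\um_j}\Big).
\]
\item If the diffusivities are constant and $\prod_jb_jL_j\ge1$, then there is a
cascade on balls, with the same volumes and the same $\ua_j,\uc_j,\um_j$, which
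satisfies \eqref{eq:couple} and has a nonzero equilibrium for
$d_1=\dots=d_N=0$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Choose $\sigma>0$ so small that $\sigma L_j<1$ for all $j$ and the numbers
$g_j:=b_jL_j/(1-\sigma L_j)$ have product less than $1$. Fix $T$ and numbers
$U_0,D_0>0$ that bound the two maxima on the right-hand side. Put
\[
\omega(t):=e^{-\sigma t}U_0+D_0,\qquad
A_j:=\sup_{t\le T}\frac{\|u_j(\cdot,t)\|_{\infty,\Omega_j}}{\omega(t)}<\infty .
\]
Since $\omega'\ge-\sigma\omega$, Theorem~\ref{thm:iso} and Lemma~\ref{lem:comp}
allow us to compare $u_j$ with $0$, using $\alpha_0=\omega$ and
$\alpha_1=\omega\,(\sigma+b_jA_{j-1})/(1-\sigma L_j)$. This gives
$A_j\le(1-\sigma L_j)^{-1}+g_jA_{j-1}$. Going once around the loop bounds every
$A_j$ in terms of the $g_i$ and $\sigma L_i$.

(ii) Decrease $b_1$ until the product equals $1$. Then there are $\xi_j>0$ with
$\xi_j=b_jL_{j-1}\xi_{j-1}$. Take constant coefficients, $h_j=0$ and
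$f_j(x,t)=b_ju_{j-1}(0,t)$. With $v_j$ given by \eqref{eq:v}, the functions
$u_j=\xi_jv_j$ form an equilibrium.
\end{proof}

\section{Concluding remarks}\label{sec:end}

For constant diffusivity and $n\ge2$, we have found the optimal
shape-independent sup-norm gain of \eqref{eq:PDE}, for all $\uc\ge0$ and $\um>0$.
For variable diffusivity, the best constant $L$ in \eqref{eq:RS} lies between
$\Gamma_1$ and $\Gamma_2\le\frac65\Gamma_1$ and can exceed $\Gamma_1$. We have
not determined it.

The transient term in Theorem~\ref{thm:ISS} is not claimed to be optimal. We
also do not know whether the ball remains extremal for a destabilizing
coefficient $\uc<0$. Our barriers use the sign of $\uc$ in an essential way.

\appendix
\section{Proofs of main results}

Replacing $(a,\uc,\um,z)$ by $(a/\ua,\uc/\ua,\um/\ua,\ua z)$, we may assume that
$\ua=1$ in the proof of Theorem~\ref{thm:iso}. In Sections~\ref{app:level}
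to~\ref{app:sweep} we write $c:=\uc$ and $\beta:=\um$. The area and coarea
formulas, the isoperimetric inequality and Alexandrov's theorem are used as in
\cite{EG}.

\subsection{Level sets and variable diffusivity}\label{app:level}

For $\zeta\ge0$, let $\zeta^\sharp(r):=\sup\{t>0:|\{\zeta>t\}|>|B_r|\}$, with
$\sup\emptyset:=0$. This decreasing rearrangement is right-continuous. The next
lemma is a variant of the comparison arguments of \cite{Talenti,Chiti}.

\begin{lemma}\label{lem:level}
Let $\zeta$ be either
\begin{enumerate}[(a)]
\item the solution $z$ of \eqref{eq:z}, with $a\ge1$, or
\item a nonnegative Lipschitz function on $\R^n$ that vanishes at infinity and
satisfies $-\Delta\zeta+c\zeta\le1$ in distributions.
\end{enumerate}
Let $v\in C([0,R])$ be positive and nonincreasing, with $v(0)<\max\zeta$, and put
$J(r):=|\partial B_r|^{-1}\int_{B_r}(1-cv(|x|))\dd x$. Suppose that
$\Xi\in C((0,R])$ satisfies $\Xi>J>0$ and
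\begin{equation}\label{eq:Xi}
\Theta(r):=\int_0^r\frac{\Xi^2}{4(\Xi-J)}\le v(0)-v(r),\qquad 0<r\le R.
\end{equation}
In case (a), suppose also that $\Xi\le\beta v(R)$. Then $\zeta^\sharp>v$ on
$[0,R]$.
\end{lemma}

\begin{proof}
Define $\varrho(t)$ by $|B_{\varrho(t)}|=|\{\zeta>t\}|$. Let $0<t<\max\zeta$ and
$\xi>0$, with $\xi\le\beta t$ in case (a). Test the equation with
$\varphi:=\min\{(\zeta-t)_+/\eta,1\}$ and use
$|\nabla\zeta|^2\ge\xi|\nabla\zeta|-\xi^2/4$. This gives
\[
\int(1-c\zeta)\varphi\ge\xi\Big(\int|\nabla\varphi|+\int_{\partial\Omega}\varphi\Big)
-\frac{\xi^2}{4\eta}\big(|B_{\varrho(t)}|-|B_{\varrho(t+\eta)}|\big),
\]
where the boundary integral is absent in case (b). The first bracket is the total
variation of $\varphi$ on $\R^n$, after extension by zero in case (a). It is at
least $|\partial B_{\varrho(t+\eta)}|$ by the coarea formula and the
isoperimetric inequality. Letting $\eta\to0$ we obtain, wherever $\varrho$ is
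differentiable,
\begin{equation}\label{eq:level}
\frac1{|\partial B_{\varrho(t)}|}\int_{\{\zeta>t\}}(1-c\zeta)
\ge\xi+\frac{\xi^2}4\varrho'(t).
\end{equation}

Suppose that the conclusion fails. By right-continuity there is a smallest
$r_1\in(0,R]$ with $\zeta^\sharp(r_1)\le v(r_1)$. For $v(r_1)<t<\max\zeta$ we
have $0<\varrho(t)\le r_1$. Since $\zeta^\sharp>v$ on $[0,r_1)$, the left-hand
side of \eqref{eq:level} is at most $J(\varrho(t))$. The admissible choice
$\xi=\Xi(\varrho(t))$ then gives $(\Theta\circ\varrho)'\le-1$ a.e.\ on this
interval. As $\Theta\circ\varrho$ is nonincreasing and nonnegative, we get
$\max\zeta-v(r_1)\le\Theta(r_1)\le v(0)-v(r_1)$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iso}(ii)]
Let $R:=R_\Omega$, and let $v$ be the function \eqref{eq:v} for the parameters
$(\frac56,c,\frac56\beta)$. Then $v(0)=\Gamma_2$, $J=-\frac56v'$ and
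$\frac65J(R)=\beta v(R)$. By \eqref{eq:Gamma} we have $J'>0$ and $J''\ge0$. Take
$\Xi:=\min\{2J,\frac65J(R)\}$. With $x:=J/J(R)\in[0,1]$,
\[
\frac{\Xi^2}{4(\Xi-J)}=J\,K(x),\qquad
K(x):=\begin{cases}1,&x\le3/5,\\[2pt] \dfrac{9}{5x(6-5x)},&x\ge3/5.\end{cases}
\]
Put $A(x):=\int_0^x\xi\,(K(\xi)-\frac65)\dd\xi$. The function $K$ is
nondecreasing and $A(1)=\frac9{50}+\frac9{25}\ln3-\frac35<0$, so $A\le0$ on
$[0,1]$. Integration by parts gives
\[
\Theta(r)-(v(0)-v(r))=\int_0^rJ\,\big(K(x)-\tfrac65\big)
=J(R)^2\Big(\frac{A(x(r))}{J'(r)}+\int_0^r\frac{A(x)J''}{(J')^2}\Big)\le0 .
\]
Thus \eqref{eq:Xi} holds. If $\max z>\Gamma_2$, then Lemma~\ref{lem:level} gives
$z^\sharp(R)>0$. This is impossible because $|\Omega|=|B_R|$.
\end{proof}

\subsection{Boundary contact and an extension of $z$}

From here to the end of Section~\ref{app:sweep} we assume that $a\equiv1$. We
also assume that $n\ge2$, since for $n=1$ the domain is a ball. Then $z$ is
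smooth in $\Omega$. Put $M:=\max z>0$. By Theorem~\ref{thm:iso}(ii) we have
$cM<1$, so there is a unique $R>0$ with
\[
\Gamma(R,1,c,\beta)=M .
\]
Since $\Gamma$ is strictly increasing in $R$, Theorem~\ref{thm:iso}(i) reduces to
the following claim: $|\Omega|\ge|B_R|$, with equality only if $\Omega$ is a
ball. Let $P$, $\Phi$ and $v$ correspond to the parameters $(R,1,c,\beta)$. In
particular, $v(0)=M$.

\begin{lemma}\label{lem:contact}
Let $x_0\in\partial\Omega$, and let $\varphi$ be $C^2$ near $x_0$. If
$z\le\varphi$ in $\overline\Omega$ near $x_0$, with equality at $x_0$, then
$|\nabla\varphi(x_0)|\ge\beta z(x_0)$.
\end{lemma}

\begin{proof}
If $\partial\Omega$ and $z$ are $C^1$ near $x_0$, this follows from
$\partial_\nu(z-\varphi)(x_0)\ge0$. For Lipschitz domains we use the following
case of \cite[Theorem 1.6]{KM}. Let $A$ be a bounded, measurable, uniformly
elliptic matrix field. If $G\ge0$ is a continuous $H^1$ function on $B_{3r}$ and
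$\mu:=-\dv(A\nabla G)$ is a nonnegative measure, then
\begin{equation}\label{eq:KM}
G(0)\ge c_1\int_0^r\mu(B_t)\,t^{1-n}\dd t,
\end{equation}
where $c_1>0$ depends only on $n$ and the ellipticity bounds.

Suppose that $|\nabla\varphi(x_0)|<\beta z(x_0)$, and put
\[
G(x):=\varphi(x_0)+\nabla\varphi(x_0)\cdot(x-x_0)-\frac{|x-x_0|^2}{2n}-z(x).
\]
Then $G(x_0)=0$. Near $x_0$ we have $G\ge-C|x-x_0|^2$ and, in the weak sense,
$-\Delta G=cz\ge0$ and $\partial_\nu G\ge\delta$ for some $\delta>0$. Flatten
the boundary by the bi-Lipschitz shear of a local graph representation, sending
$x_0$ to $0$, and reflect evenly. The resulting function, still called $G$,
satisfies $G(0)=0$ and $G\ge-C'|x|^2$. It also satisfies
$-\dv(A\nabla G)\ge2\delta\,\Hn|_{\{x_n=0\}}$ near $0$, with $A$ as above. Apply
\eqref{eq:KM} to $G+9C'r^2$. This gives $9C'r^2\ge c_2\delta r$ with $c_2>0$ for
all small $r$, which is impossible.
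\end{proof}

\begin{lemma}\label{lem:ext}
Let $\tilde z(y):=\max_{x\in\overline\Omega}z(x)e^{-\beta|x-y|}$ for $y\in\R^n$.
Then $|\{\tilde z>v(r)\}|\ge|B_r|$ for $0<r<R$.
\end{lemma}

\begin{proof}
For $\eta>0$, put $K_\eta(x):=\exp(-\beta\sqrt{|x|^2+\eta^2})$ and
$\tilde z_\eta(y):=\max_{x\in\overline\Omega}z(x)K_\eta(x-y)$. Let $x$ be a
maximizer for $y$. The function $\varphi:=\tilde z_\eta(y)/K_\eta(\cdot-y)$
touches $z$ from above at $x$, and $|\nabla\varphi|<\beta\varphi$. By
Lemma~\ref{lem:contact}, $x\in\Omega$. Hence
$\tilde z_\eta(y+\xi)\ge z(x+\xi)K_\eta(x-y)$ for small $\xi$, with equality at
$\xi=0$. It follows that
\[
-\Delta\tilde z_\eta(y)+c\tilde z_\eta(y)\le K_\eta(x-y)\le1
\]
at every point where $\tilde z_\eta$ is twice differentiable. Since $D^2K_\eta$
is bounded, $\tilde z_\eta$ is semiconvex. So it is twice differentiable almost
everywhere, and the singular part of its Hessian is nonnegative. The inequality
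therefore holds in distributions, and it passes to the uniform limit $\tilde z$.

Thus $\tilde z$ is as in Lemma~\ref{lem:level}(b), and $\max\tilde z=v(0)$. For
small $\delta>0$, apply that lemma to $v-\delta\Phi$, for which
$J=-(v-\delta\Phi)'$, with $\Xi=2J$. Letting $\delta\to0$ gives
$\tilde z^\sharp\ge v$ on $[0,R]$. The claim follows because $v$ is strictly
decreasing.
\end{proof}

\subsection{Construction of the barriers}

Put $V(w):=M-(1-cM)P(w)$, so that $v(r)=V(r^2/2)$. We have $V'<0$ on a
neighborhood of $[0,\infty)$, and $V(w)\to-\infty$ as $w\to\infty$. Define
\[
W:=V^{-1}(z)\ge0,\qquad k:=\frac{V''}{V'}=\frac{P''}{P'},\qquad
\kappa(r):=r^2k(r^2/2),\qquad \Pi:=-\beta\frac{V}{V'} .
\]
The identity $-(2wV''+nV')=1-cV$ and the boundary condition for $v$ give
\begin{gather}
\Delta W=n+k(W)\big(2W-|\nabla W|^2\big)\quad\text{in }\Omega,\label{eq:W}\\
\Pi'=-\beta-k\Pi,\qquad\Pi(R^2/2)=R.\label{eq:Pi}
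\end{gather}
The product formula and the Poisson integral for Bessel functions
\cite[Sections 10.21 and 10.32]{DLMF} give
\[
nP'(r^2/2)=\prod_{i\ge1}\Big(1+\frac{cr^2}{j_i^2}\Big)
=C_n\int_{-1}^1e^{\sqrt c\,r\xi}(1-\xi^2)^{\frac{n-1}2}\dd\xi,
\]
where the $j_i$ are the positive zeros of $J_{n/2}$. The product shows that
$k(w)=\sum_i2c/(j_i^2+2cw)$. The integral is log-convex in $r$, and its
logarithmic derivative is $\kappa(r)/r$. Hence
\begin{equation}\label{eq:k}
k\ge0\text{ is nonincreasing on }[0,\infty),\qquad
\kappa(r)/r\text{ is nondecreasing.}
\end{equation}

Define $s=s(r)$ and $\eps=\eps(r)$ on $(0,R]$ by
\begin{equation}\label{eq:s}
rs'=(1+s)\eps,\qquad \eps:=2s\kappa-1,\qquad s(R)=\frac1{\beta R+\kappa(R)} .
\end{equation}
In terms of $\theta:=1/(1+s)$, this is the linear equation
$r\theta'=(1+2\kappa)\theta-2\kappa$, or equivalently
$r(1-\theta)'=(1+2\kappa)(1-\theta)-1$. Solving backward from $R$, we see that
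$\theta$ and $1-\theta$ stay positive. So $s$ exists and is positive on $(0,R]$.
Moreover, $\eps\ge-1$ and $\eps(R)<1$.

Wherever $\eps\ge0$ we have $\kappa>0$, and \eqref{eq:k} gives
\[
r\eps'=(1+\eps)\Big(\frac{1+s}s\,\eps+\frac{r\kappa'}\kappa\Big)
\ge(1+\eps)^2\ge\max\{1,4\eps\}.
\]
Therefore the set $\{\eps>0\}$ is either empty or an interval $(r_0,R]$ with
$r_0>0$ and $\eps(r_0)=0$. Put $\lambda(r):=1-s(r_0)/s(r)$ on this interval, and
$\lambda(r):=0$ elsewhere. On $(r_0,R]$, the functions $\eps/r^4$ and $s$ are
nondecreasing, and $s/s(r_0)=(1+\eps)\kappa(r_0)/\kappa\le1+\eps$. Hence
\begin{equation}\label{eq:eps}
\eps\le\Big(\frac rR\Big)^4,\qquad 0\le\lambda\le\frac{\eps}{1+\eps}\le\frac12
\qquad\text{on }(r_0,R].
\end{equation}
Since $s'(r_0)=0$, the function $\lambda$ is $C^1$ on $(0,R]$.

For $p\ge0$ and $0<r\le R$, define
\begin{equation}\label{eq:rhoH}
\begin{aligned}
\rho(p,r)&:=s\int_0^p\Big(1-\lambda+\lambda\min\Big\{1,\frac{R^3}{\xi^3}\Big\}\Big)\dd\xi,\\
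H(p,r)&:=\frac{(1+s)r^2}2-\int_0^p\xi\,\rho_p(\xi,r)\dd\xi .
\end{aligned}
\end{equation}
Subscripts $p$ and $r$ on $\rho$ and $H$ denote partial derivatives. Both
functions are $C^1$, and $\rho(r,r)=sr$, $H(r,r)=r^2/2$. The barrier $\Psi_r$
will have slope $p$ and height $H(p,r)$ at distance $\rho(p,r)$ from its center.
If $\lambda=0$, it is a paraboloid. If $\eps>0$, the curves $H(\cdot,r)$ of
paraboloids would cross for large $p$, and the terms with $\lambda$ prevent this.

For $p>0$, put
\[
q:=\frac{\rho}{sp}\in(0,1],\qquad g:=\frac{\rho}{p\rho_p}\ge1,
\]
and
\begin{equation}\label{eq:E}
\E(p,r):=\ln\frac{H_r}{(1+s)p}+\ln g-\frac{g-1}{1+s}
+\frac{1+\eps}2\,q\,\frac{p^2-2H}{(1+s)r^2}.
\end{equation}

\begin{lemma}\label{lem:curves}
The following statements hold.
\begin{enumerate}[(i)]
\item $H_r>0$ for all $p\ge0$ and $0<r\le R$.
\item $\E(p,r)\ge0$ for all $p>0$ and $0<r\le R$, with equality only if $p=r$.
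\item If $p\ge0$, $0<r<R$ and $H(p,r)\ge0$, then $p<\Pi(H(p,r))$.
\end{enumerate}
\end{lemma}

\begin{proof}
We prove (i) and (ii) in the first two steps, and (iii) in the third.

\emph{Step 1: the case $\eps\le0$ or $p\le R$.} Put $X:=p^2/r^2-1\ge-1$. In this
case $q=g=1$, and by \eqref{eq:s},
\[
H=\frac{r^2}2(1-sX),\qquad H_r=(1+s)r\Big(1-\frac{\eps X}2\Big).
\]
We have $-1\le\eps<1$, and $\eps(1+X)\le1$ by \eqref{eq:eps}. Therefore
$2-\eps X=2+\eps-\eps(1+X)>0$, which gives $H_r>0$. Next,
\begin{gather*}
\E=\ln\Big(1-\frac{\eps X}2\Big)-\frac12\ln(1+X)+\frac{1+\eps}2X,\\
\frac{\partial\E}{\partial X}
=X\,\frac{2+\eps-(1+\eps)\,\eps(1+X)}{2(1+X)(2-\eps X)} .
\end{gather*}
The numerator of the last fraction is at least $1$. So $\E$ has a strict minimum,
equal to $0$, at $X=0$.

\emph{Step 2: the case $\eps>0$ and $p>R$.} Now put $X:=R^2/r^2-1\ge0$ and
$\tau:=p/R>1$. Also put
\[
N:=(1-\lambda)(\tau^2-1)+2\lambda\Big(1-\frac1\tau\Big),\qquad
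\eps_1:=\frac{\eps(1+X)}{1-\eps X/2},\qquad \mu:=(1+\eps)(1+X).
\]
By \eqref{eq:eps} we have $\eps\le(1+X)^{-2}$. Hence $0<\eps_1\le1$, and also
$\mu\ge1/(1-\lambda)$. From \eqref{eq:rhoH} we get
$H(R,r)-H(p,r)=sR^2N/2$ and
\begin{gather*}
q=1-\lambda+\lambda\frac{3\tau^2-1}{2\tau^3},\qquad
g-1=\frac{3\lambda(\tau^2-1)}{2((1-\lambda)\tau^3+\lambda)},\\
\frac{p^2-2H}{(1+s)r^2}=X+(1+X)\frac{\tau^2-1+sN}{1+s}.
\end{gather*}
Since $(1-\lambda)s=s(r_0)$ is constant and $(\lambda s)'=s'$, we have
\[
\frac{H_r(p,r)}{H_r(R,r)}=1-\eps_1\Big(1-\frac1\tau\Big)\ge\tau^{-\eps_1}
\]
by the weighted arithmetic--geometric mean inequality. This completes the proof
of (i). Inserting these formulas into \eqref{eq:E} gives
\begin{align*}
\E(p,r)-\E(R,r)\ge{}&-(1+\eps_1)\ln\tau-\frac{1+\eps}2(1-q)X\\
&+\ln g-\frac{g-1}{1+s}+\frac{\mu q}2\cdot\frac{\tau^2-1+sN}{1+s}.
\end{align*}
We have $(1+\eps)(1-q)\le(1+\eps)\lambda(1-1/\tau)\le\ln\tau$. Moreover,
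$\eps_1=\eps(1+X)+\eps\eps_1X/2\le\eps(1+X)+X/2$, so $1+\eps_1+X/2\le\mu$. Thus
the first two terms on the right add up to at least $-\mu\ln\tau$. Using
$2\ln\tau\le(\tau^2-1)/\tau$, we obtain
\[
\E(p,r)-\E(R,r)\ge\frac{I_0+sI_1}{1+s},
\]
where
\[
I_0:=\frac\mu2(\tau^2-1)\Big(q-\frac1\tau\Big)-(g-1-\ln g),\qquad
I_1:=\frac\mu2\Big(qN-\frac{\tau^2-1}\tau\Big)+\ln g .
\]
To bound $I_0$, note that $q\ge(3\tau^2-1)/(2\tau^3)$, that
$g-1-\ln g\le(g-1)^2/2$, and that
$((1-\lambda)\tau^3+\lambda)^2\ge4\lambda(1-\lambda)\tau^3$. These give
\[
I_0\ge\frac{(\tau^2-1)^2}{(1-\lambda)\tau^3}\Big(\frac14-\frac{9\lambda}{32}\Big)>0 .
\]
To bound $I_1$, note that $q$ and $N$ are positive and nonincreasing in
$\lambda\in[0,\frac12]$. Their values at $\lambda=\frac12$ give
\begin{align*}
qN-\frac{\tau^2-1}\tau
&\ge\frac{(\tau+1)^2(2\tau-1)}{4\tau^3}\cdot\frac{(\tau-1)(\tau^2+\tau+2)}{2\tau}
-\frac{\tau^2-1}\tau\\
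&=\frac{(\tau^2-1)(\tau-1)}{8\tau^4}\big(\tau(\tau-1)(2\tau-1)+2\big)>0 .
\end{align*}
So $I_1>0$. Hence $\E(p,r)>\E(R,r)\ge0$ by Step 1, and (ii) is proved.

\emph{Step 3: proof of (iii).} Consider $\omega(p):=\Pi(H(p,R))-p$ on the
interval where $H(p,R)\ge0$. By \eqref{eq:Pi} we have $\omega(R)=0$ and
\[
\omega'=k(H)\,p\rho_p\,\omega+\big[(\beta+k(H)p)\,p\rho_p-1\big],
\]
where all functions are evaluated at $r=R$. We determine the sign of the bracket
from \eqref{eq:k} and from the relations $\beta Rs=(1-\eps)/2$ and
$\kappa s=(1+\eps)/2$, which hold at $r=R$.

If $p\le R$, then $k(H)\le k(R^2/2)$ and $\rho_p=s$, so the bracket is
nonpositive. If $p=\tau R\ge R$, then $k(H)\ge k(R^2/2)$, so
\[
(\beta+k(H)p)\,p\rho_p\ge\Big(\frac{1-\eps}2+\frac{1+\eps}2\tau\Big)\,\tau\,
\big(1-\lambda+\lambda\tau^{-3}\big).
\]
If $\eps\le0$, then $\lambda=0$ and the right-hand side is at least $1$. If
$\eps>0$, it is at least $\frac{1+\tau}2\cdot\tau\cdot\frac{1+\tau^{-3}}2\ge1$.
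So the bracket is nonnegative for $p\ge R$. An integrating factor now shows that
$\omega\ge0$ on both sides of $R$.

In particular $\Pi(H(0,R))\ge0$. Hence $V\ge0$ and $\Pi\ge0$ on $[0,H(0,R)]$, and
$\Pi$ is strictly decreasing there by \eqref{eq:Pi}. If $r<R$ and $H(p,r)\ge0$,
then (i) gives $\Pi(H(p,r))>\Pi(H(p,R))\ge p$.
\end{proof}

\subsection{The sweeping argument}\label{app:sweep}

\begin{proof}[Proof of Theorem~\ref{thm:iso}(i)]
For $0<r<R$, the map $\rho(\cdot,r)$ is a $C^1$ diffeomorphism of $[0,\infty)$.
Define the radial function $\Psi_r$ on $\R^n$ by
\[
\Psi_r(x):=H(p,r)\qquad\text{when }|x|=\rho(p,r).
\]
Since $H_p=-p\rho_p$, the function $\Psi_r$ is $C^2$, has radial derivative $-p$,
and tends to $-\infty$ at infinity. Its Hessian has the radial eigenvalue
$-1/\rho_p$ and the tangential eigenvalue $-p/\rho$. Moreover $\Psi_r=r^2/2$ on
$\partial B_{sr}$. Consider the bounded open set
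\[
D_r:=\Big\{y\in\R^n:\ \min_{x\in\overline\Omega}\big(W(x)-\Psi_r(x-y)\big)<0\Big\}.
\]

\emph{Step 1: the boundary of $D_r$ is large.} Let
$\psi:=V(\max\{\Psi_r,0\})$. By Lemma~\ref{lem:curves}(iii), $\psi$ is positive
and $|\nabla\ln\psi|=\beta p/\Pi(\Psi_r)<\beta$ where $\Psi_r>0$. Elsewhere
$\psi=M$. So $\ln\psi$ is $\beta$-Lipschitz on $\R^n$.

If $y\notin D_r$, then $z\le\psi(\cdot-y)$ on $\overline\Omega$. The Lipschitz
bound gives $\tilde z\le\psi(\cdot-y)$ on $\R^n$, and hence $\tilde z\le v(r)$ on
$y+B_{sr}$. In other words,
\[
\{\tilde z>v(r)\}+B_{sr}\subset D_r .
\]
Lemma~\ref{lem:ext} and the Brunn--Minkowski inequality give
$|D_r|\ge|B_{(1+s)r}|$. By the isoperimetric inequality,
\begin{equation}\label{eq:area}
\Hn(\partial D_r)\ge(1+s)^{n-1}|\partial B_r| .
\end{equation}

\emph{Step 2: contact points.} Let $y\in\partial D_r$. Then
$W\ge\Psi_r(\cdot-y)$ on $\overline\Omega$, with equality at some point $x$.
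Define $p$ by $|x-y|=\rho(p,r)$, so that $W(x)=H(p,r)\ge0$. Near $x$, the
function $V(\Psi_r(\cdot-y))$ touches $z$ from above. If $x$ were on
$\partial\Omega$, Lemma~\ref{lem:contact} would give $p\ge\Pi(H(p,r))$, contrary
to Lemma~\ref{lem:curves}(iii). So $x\in\Omega$ and $|\nabla W(x)|=p$.

If $p=0$, then $H(0,r)$ is a critical value of $W$. By Sard's theorem and
$H_r>0$, this happens only for a null set of $r$, which we discard. For $p>0$,
put
\[
e:=\frac{\nabla W}{|\nabla W|},\qquad
\Lambda:=\rho_p\,e\otimes e+\frac\rho p\,(I-e\otimes e).
\]
The first and second order conditions at $x$ read
\begin{equation}\label{eq:touch}
y=Y_r(x):=x+\rho(|\nabla W|,r)\,e,\qquad \Lambda^{-1}+D^2W\ge0 .
\end{equation}
On $\{\nabla W\ne0\}$ the map $Y_r$ is $C^1$, with derivative
$A:=I+\Lambda D^2W$.

\emph{Step 3: the Jacobian estimate.} Let $x\in\Omega$ be any point with
$p=|\nabla W|>0$, $W=H(p,r)$ and $\Lambda^{-1}+D^2W\ge0$. The function
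$H(\cdot,r)$ is decreasing and $H(r,r)=r^2/2$. So $p^2-2W$ and $r^2/2-W$ have the
same sign. By \eqref{eq:W} and \eqref{eq:k},
\[
\Delta W\le n-k(r^2/2)(p^2-2H).
\]
Recall that $\rho/p=sq$, $\rho_p=sq/g$ and $s\kappa=(1+\eps)/2$. Put
\[
b:=g-1-\frac{1+\eps}2\,q\,\frac{p^2-2H}{r^2}.
\]
The arithmetic--geometric mean inequality for $\Lambda^{-1}+D^2W$, together with
$q\le1$, gives
\[
0\le\det A\le\frac1g\Big(\frac{g+n-1+sq\,\Delta W}n\Big)^n
\le\frac1g\Big(1+s+\frac bn\Big)^n\le\frac{(1+s)^n}g\,e^{b/(1+s)} .
\]
By the definition \eqref{eq:E} of $\E$, this means that
\begin{equation}\label{eq:jac}
\frac{p\det A}{H_r}\le(1+s)^{n-1}e^{-\E(p,r)} .
\end{equation}

\emph{Step 4: the sweep.} Let $O$ be the set of $x\in\Omega$ such that
$\nabla W(x)\neq0$ and $W(x)=H(|\nabla W(x)|,r)$ for some $r\in(0,R)$. Since
$H_r>0$, this $r=\hat r(x)$ is unique, $O$ is open, and $\hat r\in C^1(O)$.
Differentiating the defining relation gives
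\[
H_r\nabla\hat r=pe+p\rho_pD^2We=pA^{\mathsf T}e ,
\]
where $H_r$, $\Lambda$ and $A$ are evaluated with $r=\hat r(x)$. Let $C\subset O$
be the Borel set on which $\nabla\hat r\ne0$ and $\Lambda^{-1}+D^2W\ge0$. Put
$C_r:=C\cap\{\hat r=r\}$.

The set $C_r$ lies in a $C^1$ hypersurface with unit normal
$A^{\mathsf T}e/|A^{\mathsf T}e|$. The tangential Jacobian of $Y_r$ on it is
therefore
\[
\frac{|(\cof A)A^{\mathsf T}e|}{|A^{\mathsf T}e|}
=\frac{\det A}{|A^{\mathsf T}e|}=\frac{p\det A}{H_r|\nabla\hat r|}.
\]
By the coarea formula, the set $\{\hat r=r,\ \nabla\hat r=0\}$ is $\Hn$-null for
a.e.\ $r$. Its image under the locally Lipschitz map $Y_r$ is then null as well.
Hence, by Step 2, $Y_r(C_r)$ covers $\Hn$-almost all of $\partial D_r$ for a.e.\
$r$. Combining \eqref{eq:area}, the area formula and \eqref{eq:jac}, we get
\[
|\partial B_r|\le\int_{C_r}\frac{e^{-\E}}{|\nabla\hat r|}\dd\Hn
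\qquad\text{for a.e.\ }r\in(0,R).
\]
Integrate in $r$, and use the coarea formula and Lemma~\ref{lem:curves}(ii):
\begin{equation}\label{eq:final}
|B_R|\le\int_Ce^{-\E(|\nabla W|,\hat r)}\dd x\le|\Omega| .
\end{equation}

\emph{Step 5: the case of equality.} Suppose that $|\Omega|=|B_R|$. By
\eqref{eq:final} and Lemma~\ref{lem:curves}(ii), we have $|\nabla W|=\hat r$
a.e.\ in $\Omega$. Since $H(r,r)=r^2/2$, it follows by continuity that
\[
|\nabla W|^2=2W\le R^2\quad\text{in }\Omega .
\]
Then \eqref{eq:W} gives $\Delta W=n$. Taking the Laplacian of $|\nabla W|^2=2W$
gives $|D^2W|^2=n$, and so $D^2W=I$. As $\Omega$ is connected and
$|\nabla W|^2=2W$, we get $W=|x-x_0|^2/2$ for some $x_0\in\R^n$. Thus
$\Omega\subset x_0+B_R$. The two sets have the same volume and $\Omega$ is
Lipschitz, so they coincide. Conversely, on a ball equality holds by
\eqref{eq:v}.
\end{proof}

\subsection{Proofs of the stability estimates}

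We return to the notation of Section~\ref{sec:main}.

\begin{proof}[Proof of Theorem~\ref{thm:RS}]
Apply Lemma~\ref{lem:comp} with $\alpha_0=D/\um$ and
$\alpha_1=(F-\uc D/\um)_+$. This gives \eqref{eq:RS} with $L=\max z$. Statements
(i) and (iii) now follow from Theorem~\ref{thm:iso}.

For (ii), take constant coefficients $\ua,\uc,\um$ and $h=0$. Let $u_1$ and $u_2$
have the constant data $(0,F,D)$ and $(0,0,0)$. The elliptic part is coercive, so
$u_1(\cdot,t)$ converges in $L^2(\Omega)$ to the equilibrium. Therefore
\[
\sup_{T>0}\|u_1-u_2\|_{\infty,Q_T}\ge
\max_{\overline\Omega}\Big(\frac D\um+\Big(F-\frac\uc\um D\Big)z\Big).
\]
If $F\ge\uc D/\um$, take a ball, for which $\max z=\Gamma_1$. If $F<\uc D/\um$,
test \eqref{eq:z} with $1$ to get $\um\,\Hn(\partial\Omega)\min z\le|\Omega|$.
Since $n\ge2$, there are ellipsoids of the given volume with arbitrarily large
surface area. Along them $\min z\to0$, and the maximum above tends to $D/\um$.
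\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ISS}]
Put $U:=\|u_1^0-u_2^0\|_{\infty,\Omega}$ and
$b:=(\sigma-\uc)/(1-\sigma L)\ge0$, and let
\[
\alpha_0:=\frac D\um+Ue^{-\sigma t},\qquad
\alpha_1:=\Big(F-\frac\uc\um D\Big)_++bUe^{-\sigma t}.
\]
By Theorem~\ref{thm:iso} we have $0\le z\le L$, so
\[
\alpha_0'+\uc\alpha_0+\alpha_1'z+\alpha_1
\ge F+Ue^{-\sigma t}\big(\uc-\sigma+b(1-\sigma z)\big)\ge F .
\]
Thus Lemma~\ref{lem:comp} applies. The estimate follows because
$1+bL=(1-\uc L)/(1-\sigma L)$. If $h(\cdot,\cdot,0)=0$, taking $u_2=0$ and
$\sigma>0$ gives EISS.
\end{proof}

\end{document}
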